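\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\DeclareMathOperator{\Loc}{Loc}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Benign forms on the sphere]{Benign forms on the sphere:\\ universality, robustness and recognition}
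\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A form is \emph{benign} when all its local minimizers on the Euclidean unit sphere are global, and \emph{robustly benign} when this survives every small perturbation of its coefficients. We determine how complicated these two classes are, for every fixed degree $d\ge3$ and an unbounded number of variables. The affine slices of the benign class are exactly the semialgebraic sets, and those of the robustly benign class are exactly the open semialgebraic sets. We also prove that Lasserre's sufficient condition for robust benignity is necessary. For rational forms, deciding robust benignity is complete for the universal theory of the reals. Deciding benignity is complete for the second level $\forall\exists\R$ of the real polynomial hierarchy, even for multilinear forms. A main tool is an exact linearization: the local minimizers of any form of even degree, and the order of their values, are reproduced two-to-one by a trilinear form.
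\end{abstract}
\maketitle

\section{Introduction}

Let $\cH_{n,d}$ be the space of real forms of degree $d$ in $n\ge2$ variables, and for $f\in\cH_{n,d}$ consider
\begin{equation}\label{eq:problem}
 f_\star=\min\{f(x):x\in\Sph^{n-1}\}.
\end{equation}
When $d=2$ this is an eigenvalue problem and every local minimizer is global. Already for $d=3$ the problem is NP-hard \cite{HL,Nesterov}, and there may be \emph{spurious} local minimizers, that is, local minimizers (strict or not) whose value exceeds $f_\star$. A form without any is called \emph{benign}. For such a form it suffices to find a local minimizer, so one would like to read this property off the coefficients. We write $\cG_{n,d}\subset\cH_{n,d}$ for the set of benign forms and $\cR_{n,d}$ for its interior, the set of \emph{robustly benign} forms.

Lasserre \cite{L26}, continuing \cite{L22}, raises the problem of characterizing $\cG_{n,3}$ and $\cG_{n,4}$. He solves it by eigenvalue inequalities inside some structured families, and proves that both sets have interior points. He also gives a second-order condition that implies robust benignity, and leaves its necessity open \cite[Remark~4.4]{L26}. We settle this last question, and we show that the general problem has no answer of the kind available for those families.

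Earlier complexity results concern individual local minimizers. For quartic polynomials on $\R^n$ it is NP-hard to decide whether a given point is a local minimizer \cite{MK}, or whether one exists \cite{AZb}. For cubic polynomials on $\R^n$, on the other hand, the local minimizers form a convex set and can be found by semidefinite programming \cite{AZa}. We know of no published result that determines the complexity of benignity on the sphere. Our universality theorems are in the spirit of Mn\"ev's \cite{Mnev}, with affine slices in place of realization spaces.

\subsection{Contribution}
Fix $d\ge3$. The number $N$ of variables below depends on the data, and we make no attempt to keep it small.
\begin{enumerate}
\item We reduce every form of even degree to a multilinear form of degree $d$ with the same local minimizers, up to a finite-to-one map, and the same ordering of their values (Theorem~\ref{thm:lin}). For fixed degrees the reduction takes polynomial time.
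\item We prove that a subset of $\R^k$ is an affine slice of some $\cG_{N,d}$ if and only if it is semialgebraic (Theorem~\ref{thm:univ}). It is an affine slice of some $\cR_{N,d}$ if and only if it is open and semialgebraic (Theorem~\ref{thm:robust}).
\item We characterize $\cR_{n,d}$ for all $n\ge2$. A form is robustly benign if and only if exactly one point (one antipodal pair if $d$ is even) satisfies the first- and second-order necessary conditions, and this point is nondegenerate (Theorem~\ref{thm:interior}). The new part is necessity.
\item We show that, for rational forms, deciding benignity is $\forall\exists\R$-complete (Theorem~\ref{thm:complete}), while deciding robust benignity is $\forall\R$-complete (Theorem~\ref{thm:robust}). Deciding whether $f_\star\ge c$ belongs to $\forall\R$. Hence, unless $\forall\exists\R=\forall\R$, recognizing benign forms is strictly harder than this decision version of \eqref{eq:problem}.
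\item Assuming the Exponential Time Hypothesis, we show that recognition of benign cubics remains intractable for forms at a fixed relative distance, in spectral norm, from the boundary of $\cG_{n,3}$ (Proposition~\ref{prop:margin}).
\end{enumerate}

\section{Notation and two complete problems}

We write $\Loc(f)$ for the set of local minimizers of $f$ on the unit sphere. A unit vector $x$ is \emph{critical} if $\nabla f(x)=\lambda x$, and then $\lambda=d\,f(x)$. The \emph{intrinsic Hessian} at such a point is the restriction of $\nabla^2f(x)-\lambda I$ to $x^\perp$. As in \cite{L26}, $\cS(f)$ is the set of critical points whose intrinsic Hessian is positive semidefinite, so that $\Loc(f)\subset\cS(f)$. A point of $\cS(f)$ is \emph{nondegenerate} if this Hessian is positive definite. For a quadratic form, both $\Loc(f)$ and $\cS(f)$ consist of the unit eigenvectors for the smallest eigenvalue.

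A form of degree $d$ is \emph{multilinear} if its variables split into $d$ blocks and it is linear in each block. A polynomial, or a polynomial matrix, in two groups of variables has \emph{bidegree} $(a,b)$ if it is homogeneous of degree $a$ in the first group and of degree $b$ in the second.

\begin{definition}[Affine slice]
A set $S\subset\R^k$ is an \emph{affine slice} of $\mathcal K\subset\cH_{N,d}$ if there is an injective affine map $u\mapsto f_u$ from $\R^k$ to $\cH_{N,d}$ such that $S=\{u:f_u\in\mathcal K\}$.
\end{definition}

Our affine maps will be restrictions to $U=(1,u)$ of linear maps of $U=(U_0,\dots,U_k)\in\R^{k+1}$.

The class $\forall\R$ consists of the problems that reduce in polynomial time to deciding a universal first-order sentence over the reals with integer coefficients. The classes $\forall\exists\R$ and $\exists\forall\R$ are defined likewise with two blocks of quantifiers. One has $\mathrm{coNP}\subset\forall\R$ and $\Pi_2^p\subset\forall\exists\R$. We use the following result of Schaefer and \v Stefankovi\v c.

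\begin{theorem}[{\cite[Corollary~1.3 and \S2.3]{SS}}]\label{thm:SS}
There is a constant $D$ such that the following hold for integer polynomials $h$ of degree at most $D$.

(i) Deciding whether $h$ has no zero in $[0,1]^m$ is $\forall\R$-complete.

(ii) Deciding whether
\begin{equation}\label{eq:sentence}
 \forall x\in[0,1]^n\quad\exists y\in[0,1]^m:\quad h(x,y)=0
\end{equation}
is $\forall\exists\R$-complete.
\end{theorem}

\section{An exact linearization of landscapes}

The minimum of a cubic form is governed by the smallest eigenvalue of a linear pencil, its Hessian \cite[Corollary~3.2]{L26}. We travel in the opposite direction. We first express an arbitrary form of even degree through the largest singular value of a linear pencil, and then read that pencil as a cubic form.

Halving a degree by writing a shifted polynomial as $B\T B$ is an idea from the linearization of operator norms \cite{BC,Pisier}. Nesterov \cite{Nesterov} used a cubic form to encode the global maximum of a sum of squares of quadratic forms. Here the construction must in addition be rational, linear in parameters, and exact for \emph{local} minimizers.

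\subsection{From a form to a pencil}
Let $U\in\R^{k+1}$ and $x\in\R^n$, with $k\ge0$ and $n\ge2$.

\begin{lemma}[Halving the degree]\label{lem:half}
Let $A(U,x)$ be a symmetric $r\times r$ matrix of bidegree $(2a,2a)$, with $a\ge1$. There are a constant $\kappa$ and a rectangular matrix $B(U,x)$ of bidegree $(a,a)$ such that
\begin{equation}\label{eq:half}
 B\T B=\kappa\,\|U\|^{2a}\|x\|^{2a}I-2A\succ0\qquad(U\ne0,\ x\ne0).
\end{equation}
\end{lemma}

\begin{proof}
For $z\in\R^r$ put $w=z\otimes U^{\otimes a}\otimes x^{\otimes a}\in\R^\nu$, where $\nu=r(k+1)^an^a\ge2$. Every monomial of $z\T Az$ is a product of two entries of $w$. Hence $z\T Az=w\T Tw$ for a constant symmetric matrix $T$. Define $Bz\in\R^{\nu^3}$ by
\[
 (Bz)_{ijl}=T_{ij}w_l-\delta_{il}w_j\qquad(1\le i,j,l\le\nu).
\]
Expanding the squares gives $\|Bz\|^2=\kappa\|w\|^2-2w\T Tw$ with $\kappa=\|T\|_F^2+\nu$. Since $\|w\|=\|z\|\,\|U\|^a\|x\|^a$ and $\kappa>2\|T\|_F$, this is \eqref{eq:half}.
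\end{proof}

\begin{proposition}[A linear pencil]\label{prop:pencil}
Let $F(U,x)$ have bidegree $(2^j,2^j)$, with $j\ge1$. There is a matrix $B(U,x)$ of bidegree $(1,1)$ with the following property. For every $U\ne0$ there is a strictly decreasing function $\psi_U$ such that
\begin{equation}\label{eq:pencil}
 \smax(B(U,x))=\psi_U(F(U,x))>0\qquad(x\in\Sph^{n-1}),
\end{equation}
and this singular value is simple.
\end{proposition}

\begin{proof}
Start from the $1\times1$ matrix $A_0=F$. For $i=1,\dots,j$, apply Lemma~\ref{lem:half} to $A_{i-1}$ to obtain $\kappa_i$ and $B_i$, and set
\[
 A_i=\begin{pmatrix}0&B_i\T\\B_i&0\end{pmatrix},
\]
which has bidegree $(2^{j-i},2^{j-i})$. For $\|x\|=1$, \eqref{eq:half} gives
\[
 \lmin(A_i)=-\smax(B_i)=-\Bigl(\kappa_i\|U\|^{2^{j-i+1}}-2\lmin(A_{i-1})\Bigr)^{1/2}<0.
\]
Thus $\lmin(A_i)$ is a strictly increasing function of $\lmin(A_{i-1})$. If $\lmin(A_{i-1})$ is simple, then so are $\smax(B_i)$ and $\lmin(A_i)$. Take $B=B_j$.
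\end{proof}

\subsection{From a pencil to a multilinear form}

\begin{theorem}[Exact linearization]\label{thm:lin}
Let $d\ge3$, and let $F(U,x)$ have a bidegree whose two entries are even. There is an injective linear map $U\mapsto f_U\in\cH_{N,d}$, with multilinear values, such that for every $U\ne0$:

(i) there is a surjection $\pi:\Loc(f_U)\to\Loc(F(U,\cdot))$ whose fibers have $2^{d-2}$ points;

(ii) on $\Loc(f_U)$, the value $f_U(p)$ is a strictly increasing function of $F(U,\pi(p))$.

\noindent In particular, $f_U$ is benign if and only if $F(U,\cdot)$ is benign. If $d$ and the bidegree are fixed, then $N$ is polynomially bounded in $n$ and $k$, and for rational $F$ the map is rational and computable in polynomial time.
\end{theorem}

A single form $F(x)$ of even degree corresponds to $k=0$ and $U=1$.

\begin{proof}
Multiply $F$ by even powers of $\|U\|$ and $\|x\|$ so that its bidegree is $(2^j,2^j)$ with $j\ge1$. On the sphere this multiplies $F(U,\cdot)$ by a positive constant. With $B$ as in Proposition~\ref{prop:pencil} and scalar variables $t_i$, define
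\[
 f_U(x,y,z,t)=-t_1\cdots t_{d-3}\;y\T B(U,x)\,z .
\]
This form is multilinear and depends linearly on $U$. It is nonzero for $U\ne0$ by \eqref{eq:pencil}. Each of the $j$ applications of Lemma~\ref{lem:half} is rational and increases the size polynomially, which proves the last assertion. Now fix $U\ne0$ and drop it from the notation.

\medskip\noindent
Step 1: local minimizers have negative value. Suppose that $p\in\Loc(f)$ and $f(p)\ge0$. A multilinear form is harmonic, so $X\mapsto f(X)-f(p)\|X\|^d$ is superharmonic. By homogeneity this function is nonnegative in a neighborhood of $p$ in $\R^N$, and it vanishes at $p$. By the strong minimum principle it vanishes near $p$. Taking its Laplacian gives $f(p)=0$, and then $f=0$, a contradiction.

\medskip\noindent
Step 2: separating norms from directions. Where $f<0$, all $d$ blocks are nonzero. Let $\rho_1,\dots,\rho_d$ be their norms. The signs of the $t_i$ are locally constant, and we absorb their product into $y$. Then
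\[
 -f=(\rho_1\cdots\rho_d)\cdot\hat y\T B(\hat x)\hat z,
\]
where $\hat x,\hat y,\hat z$ are unit vectors. The two factors are positive and depend on separate variables. Hence $f$ is locally minimal exactly when both are locally maximal. The logarithm of the first factor is strictly concave in $(\rho_i^2)$, so its only local maximizer is $\rho_1=\dots=\rho_d=d^{-1/2}$.

\medskip\noindent
Step 3: the second factor. Let $(\hat x,\hat y,\hat z)$ be a local maximizer with positive value. Stationarity in $\hat y$ gives $\hat y=B(\hat x)\hat z/\|B(\hat x)\hat z\|$. This expression is continuous in $(\hat x,\hat z)$, so $(\hat x,\hat z)$ locally maximizes $\|B(x)z\|$ over pairs of unit vectors. In particular $\hat z$ is an eigenvector for the largest eigenvalue of $B(\hat x)\T B(\hat x)$. This eigenvalue is simple, so its unit eigenvector can be chosen continuously near $\hat x$. Hence $\hat x$ locally maximizes $\smax(B(\cdot))$, which by \eqref{eq:pencil} means $\hat x\in\Loc(F)$.

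Conversely, let $\hat x\in\Loc(F)$. Since $y\T B(x)z\le\smax(B(x))$ for all unit vectors, each of the two leading singular pairs $\pm(\hat y,\hat z)$ of $B(\hat x)$ gives a local maximizer. Together with the $2^{d-3}$ choices of signs for $t$, this proves (i) with $\pi(p)=\hat x$. The value at these points is $-d^{-d/2}\psi_U(F(\hat x))$, which proves (ii).
\end{proof}

\begin{remark}[Lowering the degree]
Taking $F(U,x)=U_0\sum_{|\alpha|=2s}U_\alpha x^\alpha$ shows that the whole set $\cG_{n,2s}$ is an affine slice of $\cG_{N,3}$, with $N$ polynomial in $n$ for fixed $s$.
\end{remark}

\section{Benign forms}

\subsection{Prescribing the spurious minimizers}
In the quartic family of \cite[Theorem~6.1]{L26}, an equator consists of critical points, and a sign condition in the transverse direction selects spurious minimizers among them. The next lemma makes this mechanism general. By Theorem~\ref{thm:lin} we may use any even degree.

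For $a,b\ge1$, let $\tau$ be the Taylor polynomial of order $b$ of $(1-s)^{-a}$ at $s=0$. Let $P(\xi)$ be a form of degree $2a$, let $G(\xi,\eta)$ have bidegree $(2a,2b)$, and let $K\in\R$. After multiplying terms by powers of $\|\xi\|^2+\|\eta\|^2$, we obtain a form $F$ of degree $2a+2b$, linear in $(P,G,K)$, which on the unit sphere equals
\begin{equation}\label{eq:F}
 F(\xi,\eta)=P(\xi)\,\tau(\|\eta\|^2)+G(\xi,\eta)-K\|\eta\|^{2b+2}.
\end{equation}

\begin{lemma}[Prescribed spurious minimizers]\label{lem:prescribe}
There is an integer $c=c(a,b)$ with the following property. Suppose that $|P|\le L$ and $|G|\le L$ at unit vectors $\xi,\eta$, where $L>0$, and that $K\ge cL$. Then the set of spurious local minimizers of $F$ is
\[
 \{(\xi,0):\ \xi\in\Loc(P),\ \ G(\xi,\eta)>0\text{ for all unit vectors }\eta\}.
\]
\end{lemma}

\begin{proof}
The polynomial $\chi(s)=(1-s)^a\tau(s)$ satisfies $\chi(s)=1+O(s^{b+1})$ and $\chi(1)=0$. For unit vectors $\xi,\eta$ and $s\in[0,1]$, put
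\[
 \phi(s)=F\bigl(\sqrt{1-s}\,\xi,\sqrt s\,\eta\bigr)=\chi(s)P(\xi)+s^b(1-s)^aG(\xi,\eta)-Ks^{b+1}.
\]
Then $\phi'(s)=s^{b-1}\omega(s)$, where
\[
 \omega(s)=\omega_1(s)P(\xi)+\omega_2(s)G(\xi,\eta)-(b+1)Ks.
\]
Here $\omega_1,\omega_2$ are polynomials depending only on $a$ and $b$, with $\omega_1(0)=0$ and $\omega_2(0)=b$. Choose $c>1+\max_{[0,1]}(|\omega_1'|+|\omega_2'|)$. Then $\omega$ is strictly decreasing. Hence there is $s_0\in[0,1]$ such that $\phi$ strictly increases on $[0,s_0]$ and strictly decreases on $[s_0,1]$, and $s_0=0$ if $G(\xi,\eta)\le0$. Moreover $\phi(1)=-K<P(\xi)=\phi(0)$.

It follows that no point with $0<s<1$ is a local minimizer, and that the global minimizers are the points with $s=1$. If $(\xi,0)$ is a local minimizer, then $\xi\in\Loc(P)$, and $s_0>0$ for every $\eta$, so that $G(\xi,\cdot)>0$.

Conversely, assume these two conditions. By compactness, $\omega(s)>0$ for all small $s$, all unit vectors $\xi'$ near $\xi$, and all $\eta$. At such points $F\ge P(\xi')\ge P(\xi)$, so $(\xi,0)$ is a local minimizer.
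\end{proof}

\subsection{Universality}

\begin{theorem}[Slices of the benign class]\label{thm:univ}
Let $d\ge3$. A set $S\subset\R^k$ is an affine slice of $\cG_{N,d}$ for some $N$ if and only if it is semialgebraic. The forms $f_u$ can be chosen multilinear.
\end{theorem}

\begin{proof}
A form $f$ is benign if and only if
\begin{equation}\label{eq:def}
 \forall x,z\in\Sph^{N-1}\ \ \forall\varepsilon>0\ \ \exists y\in\Sph^{N-1}:\quad
 f(z)\ge f(x)\ \text{ or }\ \bigl[\|y-x\|^2<\varepsilon,\ f(y)<f(x)\bigr].
\end{equation}
So every slice is semialgebraic, by the Tarski--Seidenberg theorem. Conversely, let $S$ be semialgebraic and write, with $r,m\ge1$ and polynomials $p_i,q_{ij}$,
\[
 \R^k\setminus S=\bigcup_{i=1}^r\{u:\ p_i(u)=0,\ q_{i1}(u)>0,\dots,q_{im}(u)>0\}.
\]
With $\xi=(\alpha_i,\beta_i)_{i\le r}\in\R^{2r}$, $\eta\in\R^m$ and $\mu_i=\alpha_i^2+\beta_i^2$, define
\[
 P_u(\xi)=\sum_{i<i'}\mu_i\mu_{i'}+\sum_ip_i(u)^2\alpha_i^2\mu_i,\qquad
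 G_u(\xi,\eta)=\|\xi\|^2\sum_{i,j}\bigl(q_{ij}(u)\alpha_i^2-\beta_i^2\bigr)\eta_j^2 .
\]

\medskip\noindent
Step 1: the local minimizers of $P_u$. Let $\xi\in\Loc(P_u)$. Rotating a pair $(\alpha_i,\beta_i)$ preserves $\mu$, and on a circle $\alpha_i^2$ is locally minimal only where it vanishes. Hence $p_i(u)\alpha_i=0$ for all $i$. Rescaling the nonzero pairs preserves these equations, and along such rescalings $P_u=\frac12(1-\sum_i\mu_i^2)$ is strictly concave in $\mu$. So only one pair is nonzero. Conversely, every unit vector with these two properties is a zero of $P_u\ge0$, and lies in $\Loc(P_u)$.

\medskip\noindent
Step 2: the spurious minimizers. Let $F$ be given by \eqref{eq:F} with $a=2$, $b=1$ and $K$ large enough for Lemma~\ref{lem:prescribe}. By Step 1, $F$ has a spurious local minimizer if and only if there are an index $i$ and a unit vector $(\alpha,\beta)$ such that
\[
 p_i(u)\alpha=0\qquad\text{and}\qquad q_{ij}(u)\alpha^2>\beta^2\quad\text{for all }j.
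\]
These conditions force $\alpha\ne0$, hence $p_i(u)=0$ and $q_{ij}(u)>0$ for all $j$. Conversely, in that case $(\alpha,\beta)=(1,0)$ satisfies them. Thus $F$ is benign if and only if $u\in S$.

\medskip\noindent
Step 3: affine dependence on $u$. Using $U_0$, homogenize $P_u$ and $G_u$ to a common even degree $2e$ in $U$. At unit vectors $\xi,\eta$ they are then bounded in absolute value by $L\|U\|^{2e}$, for some constant $L>0$. Take $K=cL\|U\|^{2e}$. The resulting $F$ has bidegree $(2e,6)$ in $U$ and $(\xi,\eta)$, and Step 2 applies at every $U=(1,u)$. Apply Theorem~\ref{thm:lin} and restrict to $U=(1,u)$.
\end{proof}

\begin{remark}[No criterion by continuous inequalities]
An open disc together with one boundary point is semialgebraic but not locally closed. Hence $\cG_{N,d}$ is not locally closed for suitable $N$. It is then not described by any finite conjunction of strict or weak inequalities between continuous functions of $f$, such as $f_\star$ or extreme Hessian eigenvalues over the sphere.
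\end{remark}

\subsection{The complexity of recognition}

\begin{theorem}[Recognizing benign forms]\label{thm:complete}
For every fixed $d\ge3$, deciding whether a rational form of degree $d$ is benign is $\forall\exists\R$-complete. This remains true for multilinear forms.
\end{theorem}

\begin{proof}
Membership follows from \eqref{eq:def}. For hardness we start from a sentence \eqref{eq:sentence}. For a unit vector $\xi=(\xi_0,\dots,\xi_n)$, put $t_i=n\xi_i^2$ for $1\le i\le n$. As $\xi$ varies, $(\min\{t_i,1\})_{i}$ ranges over all of $[0,1]^n$. Let $M=3n+2m$, and for a unit vector $\eta=(\eta_0,\dots,\eta_M)$ put
\[
 (x,\bar x,\sigma,y,\bar y)=M(\eta_1^2,\dots,\eta_M^2)\in\R^n\times\R^n\times\R^n\times\R^m\times\R^m .
\]
This ranges over all nonnegative vectors whose entries have sum at most $M$. Define
\[
 G=h(x,y)^2+\sum_{i=1}^n\bigl[(x_i+\bar x_i-1)^2+(x_i+\sigma_i-t_i)^2+\bar x_i\sigma_i\bigr]+\sum_{j=1}^m(y_j+\bar y_j-1)^2\ \ge0 .
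\]
The two sums vanish exactly when
\[
 x_i=\min\{t_i,1\},\quad \bar x_i=1-x_i,\quad \sigma_i=t_i-x_i,\quad y_j\in[0,1],\quad \bar y_j=1-y_j .
\]
Every such vector has sum at most $2n+m\le M$, so it arises from some $\eta$. Therefore \eqref{eq:sentence} holds if and only if for every $\xi$ there is an $\eta$ with $G(\xi,\eta)\le0$.

Multiplying monomials by powers of $\|\xi\|^2$ and $\|\eta\|^2$, we may assume that $G$ has a fixed bidegree $(4,2b)$. Let $L$ be one plus the sum of the absolute values of its coefficients. By Lemma~\ref{lem:prescribe} with $P=0$ and $K=cL$, the form \eqref{eq:F} is benign if and only if \eqref{eq:sentence} holds. Its degree is fixed, so Theorem~\ref{thm:lin} converts it in polynomial time into a multilinear form of degree $d$.
\end{proof}

\begin{remark}[Certificates]
Consider certificates of benignity that consist of polynomially many real numbers, and whose validity is a universal formula computable from $f$ in polynomial time. Checking one may thus be as expensive as global polynomial optimization. Even so, no such system certifies all benign cubics unless $\forall\exists\R=\exists\forall\R$, because it would place benignity in $\exists\forall\R$.
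\end{remark}

\section{Robustly benign forms}

\subsection{An exact characterization}
Write $[a]=\{a\}$ if $d$ is odd, and $[a]=\{a,-a\}$ if $d$ is even.

\begin{theorem}[The interior of the benign class]\label{thm:interior}
Let $d\ge3$ and $n\ge2$. A form $f\in\cH_{n,d}$ is robustly benign if and only if $\cS(f)=[a]$ for some nondegenerate point $a$.
\end{theorem}

Sufficiency is due to Lasserre \cite[Theorem~4.3 and Remark~4.4(b)]{L26}; we recall the short argument. Step 3 below is related to the tilt stability of \cite{PR}.

\begin{proof}
Step 1: sufficiency. If $g_i\to f$, every limit point of a sequence $x_i\in\cS(g_i)$ lies in $\cS(f)=[a]$. By the implicit function theorem, every $g$ near $f$ has exactly one critical point $a(g)$ in a fixed neighborhood of $a$. Hence $\cS(g)\subset[a(g)]$ for $g$ near $f$, and $g$ is benign.

\medskip\noindent
Step 2: if $f\in\cR_{n,d}$, then $\cS(f)=[a]$ for some $a$. Let $b\in\cS(f)$. The form $-\langle b,x\rangle^d$ is critical at $b$, with intrinsic Hessian $dI$. So $b$ is a nondegenerate local minimizer of $f-\varepsilon\langle b,x\rangle^d$ for every $\varepsilon>0$. For small $\varepsilon$ this form is benign, and $b$ is a global minimizer of it. Letting $\varepsilon\to0$ shows that $f(b)=f_\star$.

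Suppose now that $a,b\in\cS(f)$ and $a\ne\pm b$. Choose $c\perp b$ with $\langle c,a\rangle=2$, and let
\[
 g=f-\varepsilon\langle b,x\rangle^d-\varepsilon\langle c,x\rangle^d .
\]
The last term vanishes to order $d\ge3$ at $b$, so $b\in\Loc(g)$. However,
\[
 g(a)\le f_\star+\varepsilon-2^d\varepsilon<f_\star-\varepsilon=g(b).
\]
Thus $g$ is not benign for any $\varepsilon>0$, a contradiction. Hence $\cS(f)\subset\{a,-a\}$. If $d$ is odd and both points belong to $\cS(f)$, then $f_\star=-f_\star$, so $f=0$. This is impossible, since $\cS(0)$ is the whole sphere.

\medskip\noindent
Step 3: the point $a$ is nondegenerate. Suppose that a unit vector $v\perp a$ lies in the kernel of the intrinsic Hessian. For $\varepsilon\ge0$ and $w\in a^\perp$, let
\[
 g_{\varepsilon,w}=f-\varepsilon\langle a,x\rangle^{d-2}\langle v,x\rangle^2+\langle a,x\rangle^{d-1}\langle w,x\rangle .
\]
Its gradient along the sphere at $a$ is $w$. Choose $\rho>0$ so small that, whenever $\varepsilon\le\rho$ and $\|w\|\le\rho$, this form lies in the open set $\cR_{n,d}$ and its global minimizers are within distance $1$ of $[a]$. By Step 2 it has exactly one global minimizer $x(\varepsilon,w)$ within distance $1$ of $a$. This point satisfies $\langle a,x(\varepsilon,w)\rangle>0$, and by uniqueness and compactness it depends continuously on $(\varepsilon,w)$.

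For $w\ne0$ the point $a$ is not critical for $g_{0,w}$. Therefore
\[
 g_{0,w}(x(0,w))<g_{0,w}(a)=f_\star\le f(x(0,w)),
\]
which gives $\langle w,x(0,w)\rangle<0$. By compactness there is $\varepsilon\in(0,\rho]$ such that $\langle w,x(\varepsilon,w)\rangle<0$ whenever $\|w\|=\rho$.

The projection of $x(\varepsilon,w)$ onto $a^\perp$ is thus a continuous vector field on the ball $\|w\|\le\rho$ that points inward on the boundary. By Brouwer's theorem it vanishes at some $w$, and there $x(\varepsilon,w)=a$. Since $a$ is then critical, $w=0$. But the intrinsic Hessian of $g_{\varepsilon,0}$ at $a$ takes the value $-2\varepsilon$ on $v$, so $a$ is not a minimizer. This contradiction completes the proof.
\end{proof}

\subsection{Universality and complexity}
The forms of Theorem~\ref{thm:lin} have too many global minimizers to be robustly benign, so a second construction is needed.

\begin{proposition}[Encoding quadratic inequalities]\label{prop:gadget}
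Fix $d\ge3$, and let $q_1(U,\xi),\dots,q_m(U,\xi)$ have bidegree $(1,2)$ on $\R^{k+1}\times\R^p$. There is an injective linear map $U\mapsto f_U\in\cH_{N,d}$ such that, whenever $U_0>0$:

(i) if some $\xi\ne0$ satisfies $q_i(U,\xi)\ge0$ for all $i$, then $\cS(f_U)$ contains a point that is not a global minimizer;

(ii) otherwise $\cS(f_U)=[a]$ for some nondegenerate point $a$.

\noindent For rational data the map is rational and computable in polynomial time.
\end{proposition}

The proof is given in \S\ref{sec:appendix}.

\begin{theorem}[The robustly benign class]\label{thm:robust}
Fix $d\ge3$.

(i) A set $S\subset\R^k$ is an affine slice of $\cR_{N,d}$ for some $N$ if and only if it is open and semialgebraic.

(ii) Deciding whether a rational form $f$ of degree $d$ is robustly benign is $\forall\R$-complete. So is deciding whether every point of $\cS(f)$ is a global minimizer.
\end{theorem}

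The last property is the sufficient condition $\Delta_f=\emptyset$ for benignity in \cite[\S4.2]{L26}.

\begin{proof}
(i) The set $\cR_{N,d}$ is open and semialgebraic, and so are its slices. Conversely, let $S$ be open and semialgebraic. By the finiteness theorem \cite[Theorem~2.7.2]{BCR}, its complement is a finite union
\[
 \R^k\setminus S=\bigcup_i\{u:Q_{ij}(u)\ge0\text{ for all }j\},\qquad Q_{ij}(u)=\sum_{|\alpha|\le s}Q_{ij\alpha}u^\alpha,
\]
with finitely many polynomials $Q_{ij}$ and $s\ge1$. For each $i$ take a block of variables $\xi^i=(\xi^i_\alpha)_{|\alpha|\le s}$ and the polynomials
\[
 \pm\xi^i_\beta\bigl(U_0\xi^i_{\alpha+e_l}-U_l\xi^i_\alpha\bigr)\quad(|\alpha|<s,\ |\beta|\le s,\ 1\le l\le k),
 \qquad U_0\,\xi^i_0\sum_\alpha Q_{ij\alpha}\xi^i_\alpha .
\]
Let $U=(1,u)$. If all these polynomials are nonnegative and $\xi^i\ne0$, then $\xi^i_\alpha=u^\alpha\xi^i_0$ with $\xi^i_0\ne0$, and hence $Q_{ij}(u)\ge0$ for all $j$. Conversely, if $u$ satisfies these inequalities, take $\xi^i_\alpha=u^\alpha$ and set the other blocks to zero. So the system has a nonzero solution exactly when $u\notin S$. Proposition~\ref{prop:gadget} and Theorem~\ref{thm:interior} give the claim.

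(ii) Membership in $\cS(f)$ is an existential condition, since a matrix is positive semidefinite exactly when it has the form $CC\T$. By Theorem~\ref{thm:interior}, $f$ is not robustly benign if and only if there are $a,b\in\cS(f)$ such that $b\notin[a]$ or the intrinsic Hessian at $a$ has a nonzero kernel vector. This is an existential sentence. So is the existence of $a\in\cS(f)$ and a unit vector $b$ with $f(b)<f(a)$. Both problems therefore lie in $\forall\R$.

For hardness, let $h=\sum_{|\alpha|\le D}h_\alpha y^\alpha$ be as in Theorem~\ref{thm:SS}(i). In the variables $(\xi_\alpha)_{|\alpha|\le D}$ consider the quadratic forms
\[
 \xi_\alpha(\xi_0-\xi_\alpha),\qquad \pm(\xi_0\xi_{\alpha+e_l}-\xi_{e_l}\xi_\alpha)\quad(|\alpha|<D),\qquad \pm\xi_0\sum_\alpha h_\alpha\xi_\alpha .
\]
If all are nonnegative at some $\xi\ne0$, the first family forces $\xi_0\ne0$, and we may assume $\xi_0=1$. Then $\xi_\alpha=y^\alpha$ for a zero $y\in[0,1]^m$ of $h$. Conversely, every such zero gives a solution. Multiply these forms by $U_0$ and apply Proposition~\ref{prop:gadget} with $k=0$ and $U_0=1$. The resulting form has both properties if $h$ has no zero in $[0,1]^m$, and neither otherwise.
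\end{proof}

\subsection{Hardness with a fixed margin}
The reductions above use exact degeneracies. Under a standard hypothesis, the difficulty persists far from the boundary of $\cG_{n,3}$. Let $\|f\|_\sigma$ be the maximum of $|f|$ on the unit sphere.

\begin{proposition}[A fixed relative margin]\label{prop:margin}
Assume the Exponential Time Hypothesis. Then no polynomial-time algorithm, given a rational cubic form $f$, distinguishes between the following two cases:

(a) every cubic form $g$ with $\|g-f\|_\sigma\le\|f\|_\sigma/100$ is benign;

(b) no such $g$ is benign.
\end{proposition}

\begin{proof}
For a cubic form $E$ with $e=\|E\|_\sigma$, let
\[
 f(t,z,z')=t\,(t^2+\|z\|^2+\|z'\|^2)+h,\qquad h=E(z)+2E(z').
\]
Then $\|h\|_\sigma=2e$ and $\|f\|_\sigma\le1+2e$. Let $\|g-f\|_\sigma\le\|f\|_\sigma/100$.

If $e\le1/50$, then $g$ differs from the first term of $f$ by less than $1/\sqrt{90}$ in $\|\cdot\|_\sigma$. By Banach's theorem this norm equals that of the associated symmetric trilinear form. Every such $g$ is benign by \cite[Corollary~5.2]{L26}, so (a) holds.

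If $e\ge50$, then $\|g-h\|_\sigma<e/20$. At a point of the sphere with $\|z\|^2=1-s$, one has $h\ge-e\,((1-s)^{3/2}+2s^{3/2})$. Hence the minimum of $h$ over the region $s\le1/5$ is $-e$, while $h\ge-2e/\sqrt5>-0.9\,e$ on its boundary. So $g$ has a local minimizer inside this region, with value above $-1.05\,e$. Since $\min g<-1.95\,e$, (b) holds.

Applied to the multiples $2^iE$, a distinguishing algorithm would therefore approximate $\|E\|_\sigma$ within a constant factor. For $E(x,w)=\sum_iw_i(Ax)_i^2$ one has $\|E\|_\sigma=\frac2{3\sqrt3}\|A\|_{2\to4}^2$. Under the Exponential Time Hypothesis, the $2\to4$ norm of a matrix has no polynomial-time approximation within any constant factor \cite{BBHKSZ}.
\end{proof}

\section{Conclusion}

In degree two every form is benign. From degree three on, the benign forms contain every semialgebraic set as an affine slice, and recognizing them is as hard as deciding general $\forall\exists$ sentences over the reals. Robustness removes exactly one block of quantifiers: Lasserre's second-order condition is necessary and sufficient, and checking it is $\forall\R$-complete. These results concern worst cases, and the constructions use many variables. They do not describe the global topology of $\cR_{n,d}$; for instance, we do not know whether $\cR_{n,3}$ is connected for all $n$.

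\section{Appendix: proof of Proposition \ref{prop:gadget}}\label{sec:appendix}

It suffices to treat $d=3$ and $d=4$, since multiplication by the squared norm does not change a form on the sphere. The forms below are explicit, linear in $U$, and nonzero for $U\ne0$. In proving (i) and (ii) we may therefore assume that $\|U\|=1$.

\subsection{The quartic case}
Let $L\ge1$ be an integer with $|q_i(U,\xi)|\le L$ for all unit $U$ and $\xi$, and let $K=5L$. With $Y=(t,v,y)\in\R\times\R^{k+1}\times\R^m$, define
\[
 f_U(\xi,Y)=\sum_iq_i(U,\xi)y_i^2-2Kt\langle U,v\rangle\|Y\|^2 .
\]
Put $v_\pm=(t\pm\langle U,v\rangle)/\sqrt2$, and count the components of $v$ orthogonal to $U$ among the $y_i$, with $q_i=0$. In these orthonormal coordinates,
\[
 f=\sum_iq_i(\xi)y_i^2-K(v_+^2-v_-^2)\|Y\|^2 .
\]

Let $(\xi,Y)\in\cS(f)$ with $s=\|Y\|^2>0$. With $\xi$ and $s$ fixed, $f$ is a quadratic form in $Y$ with eigenvalues $q_i(\xi)$ and $\pm Ks$, so $Y$ lies in its lowest eigenspace. Hence $v_-=0$, and $y_i\ne0$ only if $q_i(\xi)\le-Ks$.

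Suppose that $s<1$. Rescaling $\xi$ and $Y$ along the sphere so that $\|Y\|^2=\sigma$ gives the value
\[
 \phi(\sigma)=-\alpha\sigma(1-\sigma)-\beta\sigma^2,
\]
where $\alpha,\beta\ge0$ are not both zero. If $\alpha>0$, then $y\ne0$ and so $s\le L/K<1/2$. In all cases $\phi'(s)=-\alpha(1-2s)-2\beta s<0$, which contradicts criticality. Thus $s=1$, $\xi=0$, $y=0$ and $v_+=\pm1$. These two points are critical with value $-K$. They are nondegenerate, since the intrinsic Hessian is $4KI$ on $(\xi,v_-)$ and $2KI$ on $y$.

Finally, every point $(\xi,0)$ is critical with value $0$, and its Hessian is the form $2\sum_iq_i(\xi)y_i^2$. It belongs to $\cS(f)$ exactly when $q_i(\xi)\ge0$ for all $i$. This proves (i) and (ii) for $d=4$.

\subsection{The cubic case}
Write $q_i(U,\xi)=\xi\T C_i(U)\xi$. Let $z=(x,w)$, where $x\in\R^p$ and $w=(w^0,\dots,w^k)$ consists of $p\times p$ matrices, and put $W=\sum_aU_aw^a$. Let $(\ell_j)$ be the following list of functions, each bilinear in $U$ and $w$:
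\begin{equation}\label{eq:list}
 \langle C_i(U),w^0\rangle-\tr W,\qquad \tr W,\qquad \pm(W-W\T)_{rs},\qquad \pm(U_aw^b-U_bw^a)_{rs}.
\end{equation}
Let $L\ge1$ be an integer with $|\ell_j|\le L\|U\|\|w\|$ for all $j$, and let $K=5L$. With one variable $y_j$ for each $\ell_j$, and with $V\in\R^{k+1}$, define
\[
 f_U(z,y,V)=g(z)+\sum_j\ell_j\,y_j^2-K\langle U,V\rangle(\|V\|^2+\|y\|^2),\qquad g(z)=-x\T Wx .
\]
The last term is a height cubic in the sense of \cite{L26}, in the variables $(y,V)$ only. Put $v=\langle U,V\rangle$, and count the components of $V$ orthogonal to $U$ among the $y_j$, with $\ell_j=0$. Then
\[
 f=g(z)+\sum_j\ell_j(w)y_j^2-Kv(v^2+\|y\|^2).
\]
Let $e$ be the unit vector along $v$. We also regard $z$ and $y$ as vectors of the whole space.

Let $X=(z,y,v)\in\cS(f)$. Write $\nabla f(X)=-\mu X$ and $H=\nabla^2f(X)+\mu I$. Since $H$ is positive semidefinite on the hyperplane $X^\perp$,
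\begin{equation}\label{eq:plane}
 H\text{ is not negative definite on any two-dimensional subspace.}
\end{equation}
Moreover $\mu\ge0$. Indeed, Euler's identity gives $HX=-\mu X$, so $\mu<0$ would imply $H\succeq0$, whereas the $w$-block of $H$ is $\mu I$. The critical point equations include
\begin{equation}\label{eq:crit}
 \mu v=K(3v^2+\|y\|^2),\qquad(2\ell_j-2Kv+\mu)y_j=0,\qquad 3g+\sum_j\ell_jy_j^2=-\mu\|z\|^2,
\end{equation}
the last being the inner product of the $z$-equation with $z$.

\medskip\noindent
Step 1: one has $y=0$. Suppose not. By \eqref{eq:crit}, $v>0$ and $\mu>3Kv$, and $\ell_j=-\gamma$ whenever $y_j\ne0$, where $\gamma=\mu/2-Kv$. Thus $\mu/6<\gamma<\mu/2$ and $\gamma\le L\|z\|$. It follows that
\[
 \|y\|^2\le\frac{\mu v}K\le\frac{\mu^2}{3K^2}\le\frac{12L^2}{K^2}\|z\|^2\le\frac12\|z\|^2 .
\]
Direct differentiation and \eqref{eq:crit} give
\begin{gather*}
 H[z,z]=6g+\mu\|z\|^2=2\gamma\|y\|^2-\mu\|z\|^2\le-\tfrac12\mu\|z\|^2,\qquad H[z,y]=-2\gamma\|y\|^2,\\
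 H[z,e]=H[y,y]=0,\qquad H[y,e]=-2K\|y\|^2,\qquad H[e,e]=\mu-6Kv\le\mu .
\end{gather*}
For $\delta=y+(2K\|y\|^2/\mu)\,e$ we obtain $H[\delta,\delta]\le-4K^2\|y\|^4/\mu<0$. Therefore
\[
 H[z,z]\,H[\delta,\delta]\ge2K^2\|y\|^4\|z\|^2>4\gamma^2\|y\|^4=H[z,\delta]^2 .
\]
So $H$ is negative definite on the span of $z$ and $\delta$, contrary to \eqref{eq:plane}.

\medskip\noindent
Step 2: the case $y=0$, $v\ne0$. Here $\mu=3Kv$, so $v>0$ and $\mu>0$. One has $H[z,z]=-\mu\|z\|^2$, $H[e,e]=-\mu$ and $H[z,e]=0$. By \eqref{eq:plane}, $z=0$ and $X=e$. This point is critical with value $-K$. It is nondegenerate, since the intrinsic Hessian is $3KI$ on $z$ and $KI$ on $y$.

\medskip\noindent
Step 3: the case $y=0$, $v=0$. The point $(z,0,0)$ is critical exactly when $z$ is critical for $g$, that is, when
\begin{equation}\label{eq:critg}
 (W+W\T)x=\mu x,\qquad U_axx\T=\mu w^a\quad(0\le a\le k).
\end{equation}
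There $H$ is block diagonal, with blocks $\nabla^2g+\mu I$ on $z$, $\operatorname{diag}(2\ell_j+\mu)$ on $y$, and $\mu$ on $v$.

Suppose that $\mu=0$. Then $x=0$ and $H\succeq0$, which gives $W+W\T\preceq0$ and $\ell_j\ge0$ for all $j$. By \eqref{eq:list}, $W$ is symmetric with $\tr W\ge0$, so $W=0$. Also $U_aw^b=U_bw^a$, whence $w^b=U_bW=0$. This contradicts $\|z\|=1$.

Thus $\mu>0$. Solving \eqref{eq:critg} gives $x\ne0$, $\|x\|^2=\mu^2/2$ and $\|w\|^2=\mu^2/4$. Hence the solutions are
\[
 \mu=\frac2{\sqrt3},\qquad x=\sqrt{\frac23}\,\xi,\qquad w^a=\frac{U_a}{\sqrt3}\,\xi\xi\T\qquad(\|\xi\|=1).
\]
These are all the critical points of $g$ with negative value, and they share the value $-2/(3\sqrt3)>-K$. They are therefore global minimizers of $g$, so the $z$-block of $H$ is positive semidefinite on $z^\perp$. Since $\mu=2\tr W$, such a point belongs to $\cS(f)$ exactly when $\ell_j+\tr W\ge0$ for all $j$. For the first family in \eqref{eq:list} this reads $U_0\,q_i(U,\xi)\ge0$, and for the remaining $\ell_j$ it always holds.

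Hence $\cS(f)$ consists of $e$ and of one non-global point for each unit solution $\xi$ of the system. This proves (i) and (ii) for $d=3$.\qed

\end{document}
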